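# Asymptotic Normality of the Maximum Pseudolikelihood Estimator for Fully Visible Boltzmann Machines with More Parameters than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum pseudolikelihood estimator (MPLE) of a fully visible Boltzmann machine is known to be asymptotically normal when the number of units $d$ is fixed. We prove a normal approximation for every linear contrast when the sample size $n$ exceeds $d$ by only a polylogarithmic factor. The number of parameters may thus be nearly $n^2$. The assumptions require no sparsity, and they hold for Curie–Weiss and lattice ferromagnets at every temperature above the critical one. The approximation has the classical sandwich variance and a deterministic bias. We find sharp conditions under which this bias is negligible, and construct confidence intervals that remain valid when it is not.

## 1 Introduction

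A fully visible Boltzmann machine (FVBM), or Ising model, is a distribution on $\{-1,1\}^d$ of the form
$$\mathbb P(X=x;\theta)\propto\exp\left(\tfrac12x^TMx+b^Tx\right),\tag{1}$$
where $M=(m_{jk})$ is symmetric with zero diagonal. The parameter $\theta=(M,b)$ has $p=d(d+1)/2$ free elements. Besag's pseudolikelihood [3] avoids the normalizing constant of (1). Hyvärinen [11] proved that the resulting MPLE is consistent. Nguyen and Wood [18] proved that it is asymptotically normal, assuming a nonsingular Hessian. Both results keep $d$ fixed, although the normalizing constant is an obstacle only when $d$ is large.

The general theory of estimators with many parameters gives normality when $p^2/n$ is small [9, 19]. Lin et al. [16] reach $p^{3/2}\ll n$ by subtracting a bias term or by jackknifing. For the MPLE, these conditions read $n\gg d^4$ and $n\gg d^3$. Even for separate logistic regressions at each unit, which define a different estimator, they read $n\gg d^2$ and $n\gg d^{3/2}$. The proportional limit theory of [20] assumes Gaussian covariates. For Ising models, [6, 13] bound estimation errors using functional inequalities, and [7] proves limit theorems for a fixed number of parameters estimated from one observation. We know of no earlier limit theorem for the unpenalized MPLE of the full model with $p>n$.

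In this article, we prove the following under a Poincaré inequality and a stability condition on the Hessian.

- If $n/d$ exceeds a fixed power of $\log n$, every contrast of the MPLE is approximately normal about a deterministic centre, with the variance found in [18]. This sample size is optimal up to the logarithmic factor.
- The centre may be replaced by the true value for single elements of $\theta$ if $d^2=o(n)$, and for all contrasts if $d^3=o(n)$. Both conditions are sharp.
- A weighted average of MPLEs, with a suitable variance estimator, gives valid confidence intervals (CIs) throughout the first range.

The closest precedent is the work of Koltchinskii and Zhilova [14, 15] on smooth functionals of Gaussian covariance matrices. There too, the side length of the matrix determines the required sample size. We borrow their strategy of treating the bias separately and showing that the remainder concentrates. Our bias correction is the generalized jackknife studied in [12, 14]. The new ingredient is a set of bounds on discrete derivatives (Lemma 3), which controls every order in the expansion of the implicitly defined MPLE without requiring Euclidean consistency.

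Section 2 describes the estimator. Section 3 proves the limit theorem and derives the inferential procedures. Section 4 verifies the assumptions in examples and proves sharpness, and Section 5 concludes.

## 2 Maximum Pseudolikelihood Estimation

Let $X_1,\dots,X_n$ be independent draws from (1) with parameter $\theta^0$. The log-pseudolikelihood is the concave function
$$\log PL(\theta)=\sum_{i=1}^n\sum_{j=1}^d\left[X_{ij}(MX_i+b)_j-\log\left(2\cosh (MX_i+b)_j\right)\right].$$
The MPLE $\hat\theta_n$ is its maximizer. We set $\hat\theta_n=0$ if there is no unique maximizer. From now on, $M$ and $b$ denote the true values.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The entrywise product is $\circ$. Scalar functions and powers of vectors and of $n\times d$ arrays act entrywise.

### 2.1 Score and Hessian

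Let $\mu=\mathbb EX$, $Y=X-\mu$ and $\Sigma=\operatorname{Cov}X$. We record a displacement from $\theta^0$ as $v=(A,\gamma)$, where $M$ changes by $A$ and $b$ changes by $\gamma-A\mu$. The field $h(x)=Mx+b$ then changes by
$$T_xv=A(x-\mu)+\gamma.$$
Let $\mathcal V$ be the space of displacements, with Euclidean norm $|v|^2=\sum_{j<k}A_{jk}^2+|\gamma|^2$. We also use $\|v\|_{\rm op}=\|A\|+\|\gamma\|_\infty$, for which
$$\tfrac12\|v\|_{\rm op}\le|v|\le\sqrt d\,\|v\|_{\rm op}.\tag{2}$$
Every linear contrast of $\theta-\theta^0$ has the form $\langle u,v\rangle$ with $u\in\mathcal V$. If the contrast is a single element $m_{jk}$ or $b_j$, then $|\langle u,v\rangle|\le|u|\|v\|_{\rm op}$.

Let $g\diamond y$ be the matrix $gy^T+yg^T$ with its diagonal set to zero. The adjoint of $T_x$ is $T_x^*g=(g\diamond(x-\mu),g)$. Put
$$r(x)=x-\tanh h(x),\qquad \tau_m(x)=\tanh^{(m)}(h(x))/m!,\qquad w=\tau_1.$$
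The score, the negative expected Hessian and the sandwich covariance are
$$s(x)=T_x^*r(x),\qquad H=\mathbb E\,T_X^*\operatorname{diag}(w(X))T_X,\qquad V=H^{-1}\operatorname{Cov}(s(X))H^{-1}.$$
Let $H_n$ be the sample version of $H$, and let $\sigma^2(u)=\langle u,Vu\rangle$. Finally, $r_j(X)$ has mean zero given $X_{(j)}$, the vector of units other than $j$.

## 3 Asymptotic Normality

We make two assumptions, for some $\kappa\ge1$.

**C1** $\|M\|\le\kappa$ and $\|M\mu+b\|_\infty\le\kappa$.

**C2** $\operatorname{Var}f(X)\le\kappa\sum_j\mathbb E\operatorname{Var}(f(X)\mid X_{(j)})$ for every $f$.

The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. We measure the stability of the Hessian by
$$\Lambda=\max\Big\{1,\ \sup_{v\ne0}\|H^{-1}v\|_{\rm op}/\|v\|_{\rm op}\Big\}.$$
Lemma 2 and (2) give $\Lambda\le C\sqrt d$ in general. Section 4 gives conditions for $\Lambda\le C$.

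Put $\varepsilon=\sqrt{d/n}$. In the lemmas, $n\ge C$ and $d\le n$. Fix an integer $J$ between $20\log n$ and $50\log n$, and let $Q=4J\log n$. For $1\le t\le4J$, write $\|Z\|_{[t]}=\|Z\|_{L^{Q/t}}$. These norms decrease in $t$, have exponent at least $\log n$, and satisfy $\|ZZ'\|_{[t+t']}\le\|Z\|_{[t]}\|Z'\|_{[t']}$.

For a function $F$ of the data, let $D_{il}F$ be its change when $X_{il}$ is flipped. For an $n\times d$ array $a$, define
$$\nabla_aF=\sum_{i,l}a_{il}D_{il}F,\qquad \operatorname{Lip}F=\sup_{|a|\le1}|\nabla_aF|.$$
These are evaluated at the observed data, so $\operatorname{Lip}F$ is random. We write $\operatorname{Lip}_1$ when $a$ is restricted to its first row, and use the same notation for functions of one observation.

The product rule is $D(G\circ G')=DG\circ G'+G\circ DG'+DG\circ DG'$. Applying Cauchy–Schwarz to each entry $e$ gives
$$\Big|\sum_{i,l}a_{il}D_{il}G\circ D_{il}G'\Big|\le|a|\max_e\operatorname{Lip}(G_e)\max_{i,l}|D_{il}G'|.\tag{3}$$
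In particular, for a fixed unit vector $z$,
$$\operatorname{Lip}(z^T(g\circ g'))\le|z\circ g'|\operatorname{Lip}g+|z\circ g|\operatorname{Lip}g'+\operatorname{Lip}g\operatorname{Lip}g'.\tag{4}$$

### 3.1 Main Results

We begin with the consequences of C2.

**Lemma 1.** *(a) For real $f$, and $q=2$ or $q\ge3$, we have $\|f-\mathbb Ef\|_{L^q}\le Cq\|\operatorname{Lip}f\|_{L^q}$.*

*(b) If $F$ is a matrix with at most $n$ rows and columns, and $q\ge\log n$, then*
$$\big\|\|F-\mathbb EF\|\big\|_{L^q}\le Cq\Big\|\Big(\sum_i\operatorname{Lip}(F_{i\cdot})^2+\sum_j\operatorname{Lip}(F_{\cdot j})^2\Big)^{1/2}\Big\|_{L^q}.$$
*Hence a $\mathcal V$-valued $F$ satisfies $\big\|\|F-\mathbb EF\|_{\rm op}\big\|_{L^q}\le Cq\sqrt d\,\|\operatorname{Lip}F\|_{L^q}$.*

*(c) For an $\mathbb R^d$-valued function $g$ of the data,*
$$\|\mathbb ET_{X_1}^*g\|_{\rm op}\le\|\mathbb Eg\|_\infty+C\sup_{|z|=1}\|\operatorname{Lip}_1(z^Tg)\|_{L^2}.$$

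*Proof.* We use Theorem 7.1 of Huang and Tropp [10]. For a reversible Markov process with Poincaré constant $\kappa$ and carré du champ $\Gamma$, it gives
$$(\mathbb E\operatorname{tr}|F-\mathbb EF|^q)^{1/q}\le q\sqrt\kappa\,(\mathbb E\operatorname{tr}\Gamma(F)^{q/2})^{1/q}$$
for symmetric matrices $F$ and $q=2$ or $q\ge3$. In this display the absolute value and powers are spectral.

By tensorization, C2 holds for the whole sample. Its Glauber dynamics has $\Gamma(F)\preceq\sum_{i,l}(D_{il}F)^T(D_{il}F)$. This proves (a). For (b), apply the same inequality to the symmetric dilation of $F$. Use $(2n)^{1/q}\le C$ and
$$\Big\|\sum_{i,l}(D_{il}F)^TD_{il}F\Big\|\le\sum_i\operatorname{Lip}(F_{i\cdot})^2,$$
together with the corresponding bound for $F^T$. For (c), bound $\operatorname{Cov}(z^Tg,z'^TY_1)$ by Cauchy–Schwarz and C2, conditionally on $X_2,\dots,X_n$. □

Let $\mathbf Y,\mathbf R,\mathbf W,\boldsymbol\tau_m$ and $\mathbf Tv$ be the arrays with rows $Y_i,r(X_i),w(X_i),\tau_m(X_i)$ and $T_{X_i}v$. Bars denote sample means. Define
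$$\Xi=1+\frac{\|\mathbf Y\|+\|\mathbf R\|}{\sqrt n}+\frac{|\bar Y|+|\bar r|+\|H_n-H\|}{\varepsilon}.$$

**Lemma 2.** *(a) $\|\tau_m\|_\infty+\operatorname{Lip}\tau_m+\operatorname{Lip}r\le C$ for all $m\ge1$.*

*(b) The numbers $\mathbb Ew_j$ and the eigenvalues of $\Sigma$, $H$ and $V$ lie in $[c,C]$. Also, $\|\langle v,s(X)\rangle\|_{L^q}\le Cq^2|v|$ for $q\ge2$.*

*(c) $\|\Xi\|_{[1]}\le CQ$.*

*Proof.* (a) The function $\tanh$ is bounded on the strip $|\operatorname{Im}z|\le3/2$. By Cauchy's estimates, $\varphi=\tanh^{(m)}/m!$ and its first two derivatives are bounded on $\mathbb R$, uniformly in $m\ge0$. Taylor's formula gives
$$D_l\varphi(h_j)=-2x_lm_{jl}\varphi'(h_j)+4m_{jl}^2\int_0^1(1-t)\varphi''(h_j-2tx_lm_{jl})\,dt.\tag{5}$$
As a matrix in $(j,l)$, the first term has norm at most $C$. The second has bounded absolute row and column sums, and hence also bounded norm.

(b) For any $\mathbb R^d$-valued $g$,
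$$D_l(g^TT_xv)=(D_lg)^TT_xv-2x_l(Ag)_l-2x_l(AD_lg)_l,$$
so that
$$\operatorname{Lip}(g^TT_xv)\le(|T_xv|+2|A|)\operatorname{Lip}g+2|Ag|.\tag{6}$$
Apply Lemma 1(a) to each coordinate, and then Minkowski's inequality. This bounds the $L^q$ norms of $|T_Xv|$ and $|Ar|$ by $Cq|v|$. The moment bound follows from (6) and Lemma 1(a).

Each $h_j$ has bounded mean and variance, so $\mathbb Ew_j\ge c$. Since
$$\operatorname{Cov}(z^TX,z^Tr)=\sum_jz_j^2\,\mathbb Ew_j\quad\text{and}\quad\operatorname{Var}(z^Tr)\le C|z|^2,$$
we obtain $\Sigma\succeq cI$. C2 gives $\Sigma\preceq CI$.

For $Z=(T_Xv)_j$, it follows that $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. Hence, for a large constant $t$,
$$\mathbb Ew_jZ^2\ge\cosh^{-2}(t)\left(1-C\,\mathbb P(|h_j|>t)^{1/2}\right)\mathbb EZ^2\ge c\,\mathbb EZ^2.$$
Summing over $j$ and using $w_j\le1$ gives the bounds on $H$. The upper bound on $V$ follows.

For the lower bound, let $u=(A,\gamma)$ and $f=\frac12Y^TAY+\gamma^TY$. Conditioning on each $X_{(j)}$ gives $\mathbb E[s(X)f]=Hu$, while C2 gives $\operatorname{Var}f\le C|u|^2$. Thus
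$$|u|^2=\operatorname{Cov}(\langle H^{-1}u,s\rangle,f)\le C\sigma(u)|u|.$$

(c) Lemma 1(b) handles $\mathbf Y,\mathbf R,\bar Y$ and $\bar r$. Next, $\|H_n-H\|$ is at most twice the largest, over $j$, deviation in norm of the sample mean of $w_j\binom Y1\binom Y1^T$ from its expectation. These matrices and their second moments have norm at most $Cd$. The matrix Bernstein inequality [21] gives
$$\mathbb P(\|H_n-H\|>t)\le4n^2\exp\left(-\frac{cnt^2}{d(1+t)}\right),$$
and integration completes the proof. □

For an array $G$, let $G_i$ be its rows, $\bar g$ their mean, and $G^c$ the array with rows $G_i-\bar g$. Define
$$\mathcal SG=\frac1n\sum_iT_{X_i}^*G_i-(\bar g\diamond\bar Y,0)=\Big(\frac1n\sum_iG_i^c\diamond Y_i,\ \bar g\Big),\qquad Lv=\mathcal S(\mathbf W\circ\mathbf Tv)-Hv.$$
The score equations hold exactly when $\mathcal S$ annihilates the array of residuals.

Let $\mathcal A$ consist of the arrays with $|a|\le\varepsilon$, together with those that have one nonzero row and $|a|\le1$. From the definition of $\Xi$ and the bound $\|T_x\|\le C\sqrt d$,
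$$\|\mathbf T\|\le C\Xi\sqrt n,\qquad\|\mathcal S\|\le\frac{C\Xi}{\sqrt n},\qquad\sup_{a\in\mathcal A}|\mathcal Sa|\le\frac{C\Xi\varepsilon}{\sqrt n},\qquad\|L\|\le C\Xi^2\varepsilon.\tag{7}$$

Put $\operatorname{Lip}_{\mathcal A}F=\sup_{a\in\mathcal A}|\nabla_aF|$. For $\mathcal V$-valued $F$ and array-valued $G$, define
$$K(F)=\|F\|_{\rm op}+\sqrt n\operatorname{Lip}_{\mathcal A}F,\qquad N(G)=\|G\|_\infty+\operatorname{Lip}_{\mathcal A}G+\max_i\operatorname{Lip}G_i.$$
Note that $\sqrt d\operatorname{Lip}F\le K(F)$. The next lemma shows that the operations appearing in the score equations cost no power of $d$ in these norms.

**Lemma 3.** *Suppose that permuting the observations leaves $F$ unchanged and permutes the rows of $G$ accordingly. Then, whenever the indices lie in $[1,4J]$:*

*(a) $N(G\circ G')\le N(G)N(G')$ and $N(\boldsymbol\tau_m)\le C$;*

*(b) $\|N(\mathbf TF)\|_{[t+1]}\le CQ^2\|K(F)\|_{[t]}$;*

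*(c) $\|K(\mathcal SG)\|_{[t+1]}\le CQ^2\|N(G)\|_{[t]}$;*

*(d) $\|K(LF)\|_{[t+2]}\le CQ^4\varepsilon\|K(F)\|_{[t]}$.*

*Proof.* Part (a) follows from the product rule, (3) and Lemma 2(a).

(b) Write $F=(A,\gamma)$ and $U=\mathbf TF$, and let $e_l$ be the coordinate vectors. Then $\nabla_aU=\mathbf T\nabla_aF+E$, where
$$E_i=-2\sum_la_{il}X_{il}(A+D_{il}A)e_l,\qquad|E_i|\le2\big(\|A\|+\sqrt d\max_l|D_{il}F|\big)|a_i|.\tag{8}$$
Thus $|E_i|\le CK(F)|a_i|$. It follows that $\operatorname{Lip}_{\mathcal A}U\le C\Xi K(F)$ and $\operatorname{Lip}U_i\le CK(F)$. By symmetry,
$$|\mathbb EU_{ij}|=|\mathbb E(A\bar Y+\gamma)_j|\le\mathbb E[\Xi K(F)].$$
Apply Lemma 1(a) to each entry of $U$. Taking the maximum of at most $n^2$ entries costs only a constant in these norms. Lemma 2(c) and Hölder's inequality give (b).

(c) Put $N^+(G)=N(G)+\|G^c\|/\sqrt n$. The rows of $\mathbb EG$ are equal, so $\|G^c\|\le\|G-\mathbb EG\|$. The two sums in Lemma 1(b) are at most $nN(G)^2$ and $dN(G)^2/\varepsilon^2=nN(G)^2$. Therefore
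$$\|N^+(G)\|_{[t]}\le CQ\|N(G)\|_{[t]}.\tag{9}$$

The difference $\nabla_a(\mathcal SG)-\mathcal S\nabla_aG$ has zero vector part, and its matrix part is
$$-\frac2n\sum_{i,l}a_{il}X_{il}\,(G+D_{il}G)_i^c\diamond e_l.$$
Let $a\in\mathcal A$. The contribution of $G$ to the sum is at most $C\varepsilon\|G^c\|$ if $|a|\le\varepsilon$, and at most $C\sqrt d\|G\|_\infty$ if $a$ has one row. The contribution of $D_{il}G$ is at most
$$C\operatorname{Lip}_{\mathcal A}G\,\Big(\sum_l\Big(\sum_i|a_{il}|\Big)^2\Big)^{1/2}\le C\sqrt d\operatorname{Lip}_{\mathcal A}G.$$
Hence
$$\sqrt n\,|\nabla_a(\mathcal SG)-\mathcal S\nabla_aG|\le C\varepsilon N^+(G).\tag{10}$$
Also, $\|\mathcal SG\|_{\rm op}\le4\|G^c\|\|\mathbf Y\|/n+\|G\|_\infty$. Together with (7), this gives $K(\mathcal SG)\le C\Xi N^+(G)$, and (c) follows from (9).

(d) Let $G=\mathbf W\circ U$. The array $D_{il}\mathbf W$ is supported on row $i$. By (8) and (3),
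$$\nabla_aG=\mathbf W\circ\mathbf T\nabla_aF+E',\qquad|E_i'|\le C(K(F)+N(U))|a_i|.$$
So $E'\in C(K(F)+N(U))\mathcal A$ when $a\in\mathcal A$. Now $\nabla_a(LF)$ equals $L\nabla_aF+\mathcal SE'$ up to the error in (10). By (7),
$$\sqrt n\operatorname{Lip}_{\mathcal A}(LF)\le C\varepsilon\left(\Xi^2K(F)+\Xi N(U)+N^+(G)\right).$$
The $[t+2]$ norm of the right side is at most $CQ^3\varepsilon\|K(F)\|_{[t]}$. By Lemma 1(b), it remains to bound $\|\mathbb ELF\|_{\rm op}$.

Let $\tilde F=F-\mathbb E(F\mid X_2,\dots,X_n)$ and $\zeta=T_{X_1}\tilde F$. Symmetry gives
$$\mathbb ELF=\mathbb ET_{X_1}^*(w(X_1)\circ\zeta)-\mathbb E(\bar g\diamond\bar Y,0).\tag{11}$$
For any array $G$, Lemma 1(a) applied to $\operatorname{Cov}(z^T\bar g,z'^T\bar Y)$ gives
$$\|\mathbb E(\bar g\diamond\bar Y)\|\le C\|N(G)\|_{L^2}/\sqrt n.\tag{12}$$
Since $n^{-1/2}\le\varepsilon$, this handles the second term of (11).

For each coordinate $e$ of $\mathcal V$, C2 and symmetry give
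$$\mathbb E\tilde F_e^2\le C\sum_l\mathbb E(D_{1l}F_e)^2=\frac Cn\mathbb E(\operatorname{Lip}F_e)^2\le\frac{C\,\mathbb EK(F)^2}{nd}.$$
There are at most $d^2$ coordinates, and each $\zeta_j$ combines $d$ of them with bounded coefficients. Thus $|\tilde F|$ and every $\zeta_j$ have $L^2$ norm at most $C\varepsilon\|K(F)\|_{L^2}$. Applying (8) to $\tilde F$, and using $D_{1l}\tilde F=D_{1l}F$, gives
$$\operatorname{Lip}_1\zeta\le C\varepsilon K(F)+C|\tilde F|.$$
By (4) and Lemma 1(c), the first term of (11) has $\|\cdot\|_{\rm op}$ norm at most $C\varepsilon\|K(F)\|_{L^2}$. □

We now solve the score equations order by order. Let $\Pi=(\bar r\diamond\bar Y,0)$, so that $\mathcal S\mathbf R=\bar s-\Pi$. Set $\Delta_1=H^{-1}\bar s$, $G_1=0$ and $U_k=\mathbf T\Delta_k$. Here the subscripts on $G$ and $U$ denote orders rather than rows. For $k\ge2$, set
$$\begin{aligned}G_k&=\sum_{m\ge2}\ \sum_{k_1+\dots+k_m=k}\boldsymbol\tau_m\circ U_{k_1}\circ\dots\circ U_{k_m},\\ H\Delta_k&=-\mathbb 1_{\{k=2\}}\Pi-L\Delta_{k-1}-\mathcal SG_k,\end{aligned}\tag{13}$$
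where all $k_i\ge1$. Let $\hat{\mathbf R}$ be the array of residuals at $\hat\theta_n$.

**Lemma 4.** *Suppose that $\Lambda\varepsilon\log^{16}n\le c$. There is a $\rho\le\min(C\Lambda Q^8\varepsilon,1/6)$ such that, for $k\le J$,*
$$\|K(\Delta_k)\|_{[4k-3]}\le CQ^2\varepsilon\rho^{k-1},\qquad\|N(U_k)+N(G_k)\|_{[4k-2]}\le CQ^4\varepsilon\rho^{k-1}.\tag{14}$$
*With probability at least $1-n^{-10}$, the function $\log PL$ has a unique maximizer, $\Xi\le CQ$, and $\hat\Delta=\hat\theta_n-\theta^0$ satisfies*
$$\Big|\hat\Delta-\sum_{k\le J}\Delta_k\Big|\le n^{-10},\qquad\|\hat\Delta\|_{\rm op}+\|\mathbf T\hat\Delta\|_\infty+\frac{\|\hat{\mathbf R}-\mathbf R\|}{\sqrt n}\le CQ^5\varepsilon.\tag{15}$$

*Proof.* For $a\in\mathcal A$, we have $|\nabla_a\bar r|+|\nabla_a\bar Y|\le C\varepsilon/\sqrt n$ and $\sum|a_{il}|\le d$. A single flip moves $\bar r$ and $\bar Y$ by at most $C/n$. The product rule therefore gives $K(\Pi)\le C\varepsilon^2\Xi^2$.

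Also, $\nabla_a\mathbf R\in C\mathcal A$ and $N^+(\mathbf R)\le C\Xi$. By (7), (10) and the preceding derivative bounds, $\sqrt n\operatorname{Lip}_{\mathcal A}\bar s\le C\varepsilon\Xi$. Since $\mathbb E\Delta_1=0$, Lemma 1(b) yields $\|K(\Delta_1)\|_{[1]}\le CQ^2\varepsilon$.

Let $x_k=C_1Q^2\|K(\Delta_k)\|_{[4k-3]}$, where $C_1$ is the constant in Lemma 3(b). Then $\|N(U_k)\|_{[4k-2]}\le x_k$. In each product in (13), the indices add to $\sum_i(4k_i-2)\le4k-4$. Since $K(H^{-1}F)\le C\Lambda K(F)$, Lemma 3 gives
$$x_k\le C\Lambda Q^4\Big(\mathbb 1_{\{k=2\}}\varepsilon^2+\varepsilon x_{k-1}+\sum_{m\ge2}\ \sum_{k_1+\dots+k_m=k}x_{k_1}\cdots x_{k_m}\Big).$$
Define $t_1=1$ and $t_k=\sum_{m\ge2}\sum t_{k_1}\cdots t_{k_m}$, over the same range. For a large constant $C_2$, induction gives
$$x_k\le t_k(C_2\Lambda Q^4)^{k-1}(C_2Q^4\varepsilon)^k.$$
The same bound holds for $\|N(G_k)\|_{[4k-2]}$ up to a constant. The partial sums of $\sum t_k6^{-k}$ never exceed $1/4$, which is a fixed point of $t\mapsto1/6+t^2/(1-t)$. So $t_k\le6^k$, and (14) holds with $\rho=6C_2^2\Lambda Q^8\varepsilon$.

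A variable exceeds $e^{11}$ times its $L^{\log n}$ norm with probability at most $n^{-11}$. Thus, with probability at least $1-n^{-10}$, we have $\Xi\le CQ$, the bounds in (14) hold pointwise, and by (9),
$$\|(\mathbf W\circ U_k+G_k)^c\|\le CQ^5\varepsilon\rho^{k-1}\sqrt n\quad\text{for all }k\le J.$$
We work on this event.

For complex $|z|\le e$, let $\Delta(z)=\sum_{k\le J}z^k\Delta_k$. Then $\|\Delta(z)\|_{\rm op}$ and $\|\mathbf T\Delta(z)\|_\infty$ are at most $1/2$. The analytic function
$$\Psi(z)=z\bar s-z^2\Pi-H\Delta(z)-zL\Delta(z)-\mathcal S\sum_{m\ge2}\boldsymbol\tau_m\circ(\mathbf T\Delta(z))^m$$
has norm at most $Cn$ on this disc. By (13), its Taylor coefficients vanish through order $J$. The Schwarz lemma gives $|\Psi(1)|\le Cne^{-J}\le Cn^{-19}$.

Now $\Psi(1)$ is $\mathcal S$ applied to the residuals at $\theta^0+\Delta(1)$. Hence the gradient of $n^{-1}\log PL$ at that point has norm at most $C\sqrt d\,|\Psi(1)|\le Cn^{-18}$. On the ball of radius $n^{-10}$ about that point, all fields are within $1$ of their true values. The negative Hessian on the ball is therefore at least $e^{-2}H_n\succeq cI$. By concavity, $\log PL$ has a unique maximizer, and it lies in the ball.

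Only the bound on $\hat{\mathbf R}-\mathbf R$ remains. The function $\sum_{m\ge1}\boldsymbol\tau_m\circ(\mathbf T\Delta(z))^m$ has bounded entries on the disc, and its coefficient of order $k\le J$ is $\mathbf W\circ U_k+G_k$. By Cauchy's estimates and the first part of (15),
$$\Big\|\hat{\mathbf R}-\mathbf R+\sum_{k\le J}(\mathbf W\circ U_k+G_k)\Big\|\le Cn^{-8}.$$
This bounds $(\hat{\mathbf R}-\mathbf R)^c$. By the score equations, the mean row of $\hat{\mathbf R}-\mathbf R$ is $-\bar r$, and $|\bar r|\le CQ\varepsilon$. □

The leading bias has the classical second-order form (cf. [5, 16]). With $\eta(x)=T_xH^{-1}s(x)$ and $\nu_j(x)=(T_xVT_x^*)_{jj}$, let
$$\beta=-H^{-1}\mathbb E\,T_X^*(w\circ\eta+\tau_2\circ\nu).\tag{16}$$

**Theorem 5.** *Assume C1 and C2, let $n\ge3$, and suppose that*
$$\delta:=\Lambda\sqrt{d/n}\,\log^{25}n\le c.$$
*Then $\log PL$ has a unique maximizer with probability at least $1-n^{-10}$. There is a deterministic $B_n\in\mathcal V$ such that*
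$$\sup_{u\ne0}\ \sup_{t\in\mathbb R}\left|\mathbb P\left(\frac{\sqrt n\,\langle u,\hat\theta_n-\theta^0-B_n\rangle}{\sigma(u)}\le t\right)-\Phi(t)\right|\le C\delta,\tag{17}$$
*where $\Phi$ is the standard normal distribution function. Moreover,*
$$\|\beta\|_{\rm op}\le C\Lambda d,\qquad\|B_n-\beta/n\|_{\rm op}\le C(\sqrt d\,\delta^2+\delta)/\sqrt n.\tag{18}$$
*If $\kappa$ and $\Lambda$ stay bounded, the normal limit holds without $B_n$ for all elements of $\theta$ when $d^2/n\to0$, and for all contrasts when $d^3/n\to0$.*

*Proof.* The hypothesis forces $n\ge C$ and $d\le n$. Let $B_n=\sum_{k\le J}\mathbb E\Delta_k$. Apply Lemma 1(a) with $q=\log n$ to $\sum_{k=2}^J\langle u,\Delta_k\rangle$, using $\operatorname{Lip}\Delta_k\le K(\Delta_k)/\sqrt d$. By Lemma 4,
$$|\langle u,\hat\theta_n-\theta^0-B_n-\Delta_1\rangle|\le C|u|\Lambda\sqrt d\,n^{-1}\log^{21}n\tag{19}$$
with probability at least $1-2n^{-10}$. This step uses only the hypothesis of Lemma 4.

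By Lemma 2(b), $\sigma(u)\ge c|u|$, and $\langle u,\Delta_1\rangle$ is a mean of iid variables with bounded standardized third moment. The Berry–Esseen theorem and (19) give (17).

For (18), Lemma 2(b) gives $\|\eta_j\|_{L^q}\le Cq^2d$. We have $|s|\le Cd$ and, by the product rule, $\operatorname{Lip}s\le C\sqrt d$. Thus (8) gives $\operatorname{Lip}\eta\le Cd$. Each $\nu_j$ is a quadratic form in $(Y,1)$ whose matrix has norm at most $C$. Hence $\|\nu\|_\infty\le Cd$ and $\operatorname{Lip}\nu_j\le C\sqrt d$, so $\operatorname{Lip}\nu\le Cd$. Lemma 1(c) and (4) now give $\|\beta\|_{\rm op}\le C\Lambda d$.

Next, $\mathbb E\Pi=0$, because $\mathbb Er_jY_k=0$ for $j\ne k$. Given $X_1$, the first row of $U_1^2$ has mean $((n-1)\nu(X_1)+\eta(X_1)^2)/n^2$. For $F=\Delta_1$, (11) holds with $\zeta=\eta(X_1)/n$. Therefore
$$H(\mathbb E\Delta_2-\beta/n)=n^{-2}\,\mathbb ET_X^*\big(\tau_2\circ(\nu-\eta^2)\big)+\mathbb E(\bar g\diamond\bar Y,0),$$
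where $\bar g$ is the mean row of $\mathbf W\circ U_1+G_2$. The $L^4$ norm of $\|\eta\|_\infty$ is at most $CQd$. By Lemma 1(c), (3) and (12), the right side has $\|\cdot\|_{\rm op}$ norm at most $C(Q^2\varepsilon^4+Q^4\varepsilon/\sqrt n)$. The terms with $k\ge3$ contribute at most $CQ^2\varepsilon\rho^2\le C\varepsilon\delta^2$ to $B_n$. This proves (18).

Finally, when $\Lambda$ is bounded,
$$\sqrt n\|B_n\|_{\rm op}=O\big(d/\sqrt n+\sqrt d\,\delta^2+\delta\big).$$
This tends to zero if $d^2/n\to0$, and is $o(d^{-1/2})$ if $d^3/n\to0$. The last assertion follows from (2) and the remark after it. □

Every fixed FVBM satisfies C1 and C2 for some $\kappa$. Theorem 5 therefore contains the theorem of [18], without its nonsingularity assumption.

### 3.2 Statistical Inference

To obtain CIs, we must estimate $\sigma(u)$ and remove $B_n$. When $p>n$, the sample covariance of the scores is singular, so we estimate the variance through an identity.

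Let $v=H^{-1}u$ and $\xi(x)=r(x)^TT_xv$. Conditioning on $X_{(j)}$ gives
$$\sigma^2(u)=\sum_j\mathbb E[r_j(T_Xv)_j\,\xi]=-\tfrac12\sum_j\mathbb E[w_j(T_Xv)_jX_jD_j\xi].$$
Let $\hat r$, $\hat w$ and $\hat H$ be $r$, $w$ and $H_n$ evaluated at $\hat\theta_n$. Put $\hat v=\hat H^{-1}u$ and $\hat\xi(x)=\hat r(x)^TT_x\hat v$, and define
$$\hat\sigma^2(u)=-\frac1{2n}\sum_{i,j}\hat w_j(X_i)(T_{X_i}\hat v)_jX_{ij}(D_j\hat\xi)(X_i).\tag{20}$$
Here $D_j$ acts only on the argument $x$, so no refitting is needed. Expression (20) is invariant under linear reparametrization and can be computed without knowing $\mu$. We set $\hat\sigma(u)=0$ if it is negative or undefined.

**Lemma 6.** *Under the conditions of Theorem 5, for each $u\neq0$, we have $|\hat\sigma^2(u)/\sigma^2(u)-1|\le C\delta$ with probability at least $1-Cn^{-3}$.*

*Proof.* Take $|u|=1$, work on the event of Lemma 4, and put $\varepsilon_1=Q^5\varepsilon$. At each observation, $|\hat w_j/w_j-1|\le C\varepsilon_1$. Hence $\|\hat H-H\|+|\hat v-v|\le C\varepsilon_1$.

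Subtract the two versions of (5), with $\varphi=\tanh$, at $\hat\theta_n$ and $\theta^0$. The first terms differ by at most $C\varepsilon_1$ in operator norm. The second terms differ entrywise by at most $C|\hat m_{jl}^2-m_{jl}^2|+C\varepsilon_1m_{jl}^2$, whose row and column sums are at most $C\varepsilon_1$. Thus $\operatorname{Lip}(\hat r-r)\le C\varepsilon_1$ at each observation.

Apply (6) to $\hat\xi-\xi=(\hat r-r)^TT_x\hat v+r^TT_x(\hat v-v)$, and to $\xi$. Using (7) and (15), we obtain
$$\frac1n\sum_i\operatorname{Lip}(\hat\xi-\xi)(X_i)^2\le CQ^2\varepsilon_1^2,\qquad\frac1n\sum_i\operatorname{Lip}\xi(X_i)^2\le CQ^2.$$
The same two bounds hold for $|\hat{\mathbf W}\circ\mathbf T\hat v-\mathbf W\circ\mathbf Tv|^2/n$ and $|\mathbf W\circ\mathbf Tv|^2/n$, respectively. By Cauchy–Schwarz, removing the hats in (20) changes it by at most $CQ^2\varepsilon_1\le C\delta$.

What remains is a mean of iid variables with expectation $\sigma^2(u)$ and $L^q$ norms at most $Cq^2$. By the Marcinkiewicz–Zygmund inequality, its deviation has $L^q$ norm at most $Cq^{5/2}/\sqrt n$. Take $q=\log n$ and apply Markov's inequality. □

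To remove the bias, let $J=\lceil20\log n\rceil$ and $n_l=\lfloor n/l^2\rfloor$ for $l=1,\dots,3J$. Let $\bar\theta_l$ be the average of the MPLEs computed from the $n$ cyclic windows of $n_l$ consecutive observations. Define
$$\tilde\theta_n=\sum_{l=1}^{3J}\lambda_l\bar\theta_l,\qquad\lambda_l=\prod_{j\ne l}\frac{n_l}{n_l-n_j}.\tag{21}$$
This requires $O(n\log n)$ concave maximizations.

**Theorem 7.** *Under the conditions of Theorem 5,*
$$\sup_{u\ne0}\ \sup_{t\in\mathbb R}\left|\mathbb P\left(\sqrt n\,\langle u,\tilde\theta_n-\theta^0\rangle\le t\hat\sigma(u)\right)-\Phi(t)\right|\le C\delta.$$

*Proof.* By induction in (13), $\Delta_k$ is a V-statistic of order at most $3k-2$, whose kernel does not depend on the sample size. Indeed, orders add under products, and $\mathcal S$ adds at most two. At sample size $m$, therefore, $\sum_{k\le J}\mathbb E\Delta_k=P(1/m)$ for a single polynomial $P$ of degree less than $3J$. As $m\to\infty$ with the model fixed, each $\Delta_k$ stays bounded and tends to zero almost surely. Hence $P(0)=0$.

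The $\lambda_l$ are the Lagrange weights for extrapolating from the points $1/n_l$ to zero. Thus $\sum\lambda_l=1$ and $\sum\lambda_lP(1/n_l)=0$. Without the rounding in $n_l$, we would have
$$|\lambda_l|=\frac{2\,((3J)!)^2}{(3J-l)!\,(3J+l)!}\le2.$$
Rounding multiplies each factor in (21) by $1+O(J^3/n)$, so $|\lambda_l|\le C$.

Since $n_l\ge cn/\log^2n\ge\sqrt n$, Lemma 4 applies to every window with this same $J$. With probability at least $1-Cn^{-3}$, (19) holds for all windows at once. For each $l$, the linear terms of the windows average to the full-sample $\Delta_1$. The biases cancel in (21), and so
$$|\langle u,\tilde\theta_n-\theta^0-\Delta_1\rangle|\le C|u|\Lambda\sqrt d\,n^{-1}\log^{24}n\le C|u|\delta/\sqrt n.$$
The Berry–Esseen theorem and Lemma 6 complete the proof. □

For any contrast, the interval centred at its value at $\tilde\theta_n$, with half-width $\Phi^{-1}(1-\alpha/2)\hat\sigma(u)/\sqrt n$, therefore has coverage within $C\delta$ of $1-\alpha$. For a fixed number of linearly independent contrasts, polarizing (20) estimates their covariance matrix. By the Cramér–Wold device, the resulting Wald statistic has its usual $\chi^2$ limit when $\delta\to0$.

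## 4 Examples

We first show that $\Lambda$ is bounded for diffuse interactions and for lattice models. Let $m_j$ be the $j$th column of $M$.

**Proposition 8.** *Under C1 and C2, we have $\Lambda\le C$ in each of the following cases.*

*(i) $\max_j|m_j|\le c$.*

*(ii) The units are distinct points of $\mathbb Z^{d_0}$ with $d_0\le\kappa$, and $m_{jk}=0$ whenever $\operatorname{dist}(j,k)>\kappa$. Moreover,*
$$|\operatorname{Cov}(f,g)|\le\kappa|S||S'|e^{-\operatorname{dist}(S,S')/\kappa}$$
*for all $f,g$ bounded by one that depend on sets of units $S,S'$, respectively.*

*Proof.* Let $v=(A,\gamma)$ satisfy $\|Hv\|_{\rm op}\le1$. Put $\Omega=\operatorname{diag}(\mathbb Ew)$, $\tilde w=w-\mathbb Ew$ and $E=\mathbb E[(\tilde w\circ T_Xv)Y^T]$. The matrix part of $Hv$ agrees off the diagonal with $\Omega A\Sigma+\Sigma A\Omega+E+E^T$. Its vector part is $\Omega\gamma+\mathbb E[\tilde w\circ AY]$.

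With $A'=\Omega^{1/2}A\Omega^{1/2}$ and $\Sigma'=\Omega^{-1/2}\Sigma\Omega^{-1/2}$, we have
$$A'=\int_0^\infty e^{-t\Sigma'}(A'\Sigma'+\Sigma'A')e^{-t\Sigma'}dt.$$
By Lemma 2(b), it follows that
$$\|A\|\le C\|\Omega A\Sigma+\Sigma A\Omega\|\le C\big(1+\|E\|+\max_j|(A\Sigma)_{jj}|\big).\tag{22}$$

(i) Let $\omega=\max_j|m_j|$. By (5) and Lemma 1(a), the centred versions of $\tanh h_j$, $w_j$ and $(\tau_2)_j$ have $L^4$ norms at most $C\omega$. Hence $\|\gamma\|_\infty\le C(1+\omega\|A\|)$, and
$$|(A\Sigma)_{jj}|=|\operatorname{Cov}((AY)_j,\tanh h_j)|\le C\omega\|A\|.$$

For a unit vector $z$, we claim that $\|\operatorname{Lip}(z^T(\tilde w\circ AY))\|_{L^2}\le C\omega\|A\|$. In the product rule, the term that differentiates only $AY$ is at most $2\|A\||z\circ\tilde w|$. The cross term is at most $C\omega\|A\|$, by (3). By (5), the remaining term is at most
$$4|M(z\circ\tau_2\circ AY)|+C\omega^2|z\circ AY|.$$
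Replacing $\tau_2$ by its mean costs $C\omega\|A\|$ in $L^2$, and
$$\mathbb E|M\operatorname{diag}(z\circ\mathbb E\tau_2)AY|^2\le C|M\operatorname{diag}(z)|^2\|A\|^2\le C\omega^2\|A\|^2.$$
This proves the claim.

Also, $\operatorname{Lip}(z^T(\tilde w\circ\gamma))\le C\|\gamma\|_\infty$. As in Lemma 1(c), we conclude that $\|E\|\le C(\omega\|A\|+\|\gamma\|_\infty)$. Thus (22) gives $\|A\|\le C(1+\omega\|A\|)$, and so $\|v\|_{\rm op}\le C$ when $\omega$ is small.

(ii) Among any three points, one is at least half their diameter away from both others. Covariance decay therefore gives
$$|\mathbb E\tilde w_jY_kY_l|\le Ce^{-c\operatorname{diam}\{j,k,l\}},\qquad|\mathbb E\tilde w_jY_k|+|\Sigma_{jk}|\le Ce^{-c\operatorname{dist}(j,k)}.$$
Index the coordinates of $\mathcal V$ by unordered pairs, with $\{j,j\}$ standing for $\gamma_j$. Let the distance between two pairs be the least total length of a matching between them. Balls in this metric have polynomial volume. By the bounds above, the entries of $H$ decay exponentially in this distance.

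We use the argument of Combes and Thomas [4]. Conjugate $H$ by the diagonal matrix with entries $\exp(t\operatorname{dist}(\cdot,e))$, for a fixed pair $e$. For small $t$, comparing row and column sums shows that this changes $H$ by at most $Ct$ in norm. Since $H\succeq cI$, the conjugate has bounded inverse for a small constant $t$. Thus the entries of $H^{-1}$ also decay exponentially.

Consequently, all entries of $A$ and $\gamma$ are bounded by $C$. It follows that $|E_{jk}|\le Ce^{-c\operatorname{dist}(j,k)}$ and $|(A\Sigma)_{jj}|\le C$, and (22) completes the proof. □

Eldan, Koehler and Zeitouni [8] proved that C2 holds whenever $\lambda_{\max}(M)-\lambda_{\min}(M)\le1-1/\kappa$. Case (i) therefore covers the Curie–Weiss model $m_{jk}=t/d$ for every fixed $0\le t<1$, with bounded $\|b\|_\infty$ and large $d$. It also covers every model with $b=0$ and $\|M\|$ below an absolute constant. This includes the Sherrington–Kirkpatrick model at sufficiently high temperature, with high probability over its couplings.

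Case (ii) covers nearest-neighbour ferromagnets with $b=0$ on finite subsets of $\mathbb Z^{d_0}$, at every fixed temperature above the critical one. There, C2 follows from the volume-uniform log-Sobolev inequality of [2]. The covariance bound follows from exponential decay of the two-point function [1] and the covariance inequality for FKG measures [17].

In all these examples, the errors in Theorems 5 and 7 vanish whenever $d\log^{50}n=o(n)$. The estimators use no knowledge of the structure of $M$.

### 4.1 Sharpness

If $n<(d+1)/2$, then $nd<p$ and $\mathbf T$ has a nontrivial kernel. In that case $\log PL$ never has a unique maximizer. For bounded $\Lambda$, the sample size in Theorem 5 is thus optimal up to the logarithmic factor.

For the two centring conditions, take $M=0$ and bounded $\|b\|_\infty$. Then $\mu=\tanh b$, $w_j=1-\mu_j^2$, $\tau_2=-\mu\circ w$ and $H(A,\gamma)=(2\Omega A\Omega,\Omega\gamma)$. The coordinates of $H^{-1}s$ are the uncorrelated variables $Y_jY_k/(w_jw_k)$ and $Y_j/w_j$. Hence
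$$\nu_j=\frac1{w_j}\Big(1+\sum_{k\ne j}\frac{Y_k^2}{w_k}\Big),\qquad\eta_j=Y_j\nu_j.$$
By (16), the $\gamma_j$ coordinate of $\beta$ is $d\mu_j/w_j$.

First let $b=(1,0,\dots,0)^T$ and $d/\sqrt n\to t\in(0,\infty)$. The displacement of $b_1$ is then $\gamma_1$, and Theorem 5 gives
$$\frac{\sqrt n\,(\hat b_1-b_1)}{\cosh1}\xrightarrow{D}N(t\sinh1,\,1).$$
Next let $b=(1,\dots,1)^T$ and $d^{3/2}/\sqrt n\to t\in(0,\infty)$. The standardized contrast $d^{-1/2}\sum_j\gamma_j$ has the same shifted limit. Thus neither $d^2=o(n)$ nor $d^3=o(n)$ can be weakened to the corresponding $O(n)$ condition.

## 5 Conclusions

The normal approximation of [18] persists, with the same variance, when the FVBM has nearly $n^2$ parameters. The centre of the approximation is what changes with the dimension. Its shift can affect single elements once $d$ is of order $n^{1/2}$, and general contrasts once $d$ is of order $n^{1/3}$. The estimator (21) removes this shift.

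We have not optimized the power of $\log n$, so the bounds describe asymptotic regimes rather than practical sample sizes. Assumption C2 also excludes sequences of low-temperature models with coexisting phases. We do not know whether the sandwich variance remains valid for such models when $n$ is nearly linear in $d$.

## References

[1] M. Aizenman, D. J. Barsky and R. Fernández. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.* 47, 1987.

[2] R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for near critical Ising models. arXiv:2202.02301.

[3] J. Besag. Statistical analysis of non-lattice data. *The Statistician* 24, 1975.

[4] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.

[5] D. R. Cox and E. J. Snell. A general definition of residuals. *J. R. Stat. Soc. B* 30, 1968.

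[6] C. Daskalakis, V. Kandiros and R. Yao. Estimating Ising models in total variation distance. arXiv:2511.21008.

[7] N. Deb. Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

[8] R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182, 2022.

[9] X. He and Q.-M. Shao. On parameters of increasing dimensions. *J. Multivariate Anal.* 73, 2000.

[10] D. Huang and J. A. Tropp. From Poincaré inequalities to nonlinear matrix concentration. arXiv:2006.16561.

[11] A. Hyvärinen. Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. *Neural Comput.* 18, 2006.

[12] J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* 66, 2020.

[13] F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726.

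[14] V. Koltchinskii. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.

[15] V. Koltchinskii and M. Zhilova. Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. arXiv:1912.08877.

[16] L. Lin, F. Su, W. Mou, P. Ding and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

[17] C. M. Newman. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 1980.

[18] H. D. Nguyen and I. A. Wood. Asymptotic normality of the maximum pseudolikelihood estimator for fully visible Boltzmann machines. arXiv preprint, 2014.

[19] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 1988.

[20] P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. arXiv:1803.06964.

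[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
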